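# Limits of Error Rate Estimation for Linear Classification Rules in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa, Hyodo and Srivastava estimated the misclassification probability of ridge-type linear discriminant analysis (RLDA) when the dimension $p$ is proportional to the sample size $n$. We ask how far accurate estimation extends to other linear rules. We treat two normal groups of comparable sizes, with $p\le n$, bounded means, and a common unknown covariance matrix whose eigenvalues are bounded away from zero and infinity. Call a rule $\beta$-stable if deleting one observation changes its normalized score by at most $\beta$ in root mean square. For the worst $\beta$-stable rule, the minimax root mean squared error in estimating the conditional misclassification probability is shown to have exact order

$$n^{-1/2}+\min\{\beta,\sqrt{p/n}\}.$$

When $p/n\to\gamma\in(0,1)$, the root-$n$ rate thus extends to all rules as stable as RLDA, and to no stability class of larger order. For equal group sizes, we construct rules arbitrarily close to RLDA whose conditional error has no uniformly consistent estimator, even when the means are known. If the covariance matrix is instead known to be the identity, the worst rate over all linear rules lies between $p^{1/3}/\sqrt n$ and $p^{3/8}/\sqrt n$, and so tends to zero.

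*Key words and phrases:* Conditional error rate, cross-validation, high dimension, linear discriminant analysis, minimax lower bound, random coding, ridge-type estimation, stability.

## 1 Introduction

Let $x_{gi}$, $i=1,\dots,N_g$, be independent observations from $\Pi_g:\mathcal N_p(\mu_g,\Sigma)$, $g=1,2$. Write $\mathcal D$ for these data, $\bar x_g$ for the sample means and $S$ for the pooled matrix of sums of squares and products. Put $N=N_1+N_2$, $n=N-2$ and $\theta=(\mu_1,\mu_2,\Sigma)$.

A *linear rule* is a score $W(x)=w'x+w_0$, where $(w,w_0)$ is a measurable function of $\mathcal D$ and $|w|=1$. It assigns $x$ to $\Pi_2$ when $W(x)<0$. For $x$ from $\Pi_1$, its conditional error and its expected probability of misclassification (EPMC) are

$$R_W=\Phi\Big(-\frac{W(\mu_1)}{\sqrt{w'\Sigma w}}\Big),\qquad e_W=E_\theta[R_W]. \tag{1.1}$$

With $\hat\delta=\bar x_1-\bar x_2$ and $\bar x=(\bar x_1+\bar x_2)/2$, RLDA is the rule

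$$W_\lambda(x)=w_\lambda'(x-\bar x),\qquad w_\lambda=\frac{\widehat\Sigma_\lambda^{-1}\hat\delta}{|\widehat\Sigma_\lambda^{-1}\hat\delta|},\qquad \widehat\Sigma_\lambda=\frac1n\Big(S+c_n\frac{\operatorname{tr}S}{np}I\Big), \tag{1.2}$$

where $c_n\ge0$ is bounded. Fisher's rule is the case $c_n=0$.

Error rate estimation in this model has mostly proceeded one rule at a time. Lachenbruch and Mickey (1968) and McLachlan (1974) treated Fisher's rule for fixed $p$. For $p/n\to\gamma\in(0,1)$, Tonda and Wakaki (2003) obtained a second-order unbiased estimator of its EPMC, and Kubokawa, Hyodo and Srivastava (2011) did so for RLDA. Zollanvari and Dougherty (2015) gave a consistent estimator for a non-vanishing ridge. These results raise two questions.

(I) Under normality, can the conditional error of every linear rule be estimated when $p$ is proportional to $n$?

(II) If not, how does the attainable accuracy depend on the dimension and on the sensitivity of the rule to its data?

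We answer (I) in the negative and find the exact order in (II). The lower bound covers all estimators, including those designed for the particular rule. It is attained by the better of a plug-in estimator and a leave-one-out estimator. With a known covariance matrix, the answer to (I) becomes positive.

Our main target is $R_W$. For RLDA, the expansions of Kubokawa et al. show that $R_W$ and $e_W$ agree to first order. For general rules they do not, and $e_W$ can fail to be estimable for an elementary reason even when $p=1$ (Proposition 2.2).

Several earlier lower bounds are related to ours. Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2026) bound the accuracy of cross-validation. Luo and Barber (2024) treat the expected error, for distribution-free procedures that use the algorithm as a black box. Cai and Guo (2018) bound the accuracy of loss estimation in sparse regression. The closest idea is due to Elder (2016), who used error-correcting codes in discrete models to keep a posterior distribution uncertain in one direction. Here we must produce such uncertainty inside a well-conditioned normal model, where the variance in any fixed direction is estimable at the root-$n$ rate. We do this with many Gaussian random codes in parallel, each at its decoding threshold. The calculation for one code follows the random coding method of Shannon (1959), in the information density form used by Polyanskiy, Poor and Verdú (2010).

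Section 2 gives the upper bounds, and Section 3 gives the matching lower bound and the example near RLDA. Section 4 treats a known covariance matrix. Three longer proofs are in the appendix.

## 2 Estimation of the Error for General Linear Rules

Fix $K>1$ and $0<\kappa\le1/2$. We work under two conditions.

(A1) $1\le p\le n$ and $N_g\ge\max(2,\kappa n)$ for $g=1,2$.

(A2) $\theta$ belongs to $\Theta=\{\theta:|\mu_1|\le K,\ |\mu_2|\le K,\ K^{-1}I\le\Sigma\le KI\}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm and $\mathbf e_j$ for a coordinate vector. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $K$ and $\kappa$. The minimax error for a given rule is

$$\rho(W)=\inf_{\hat R}\sup_{\theta\in\Theta}\{E_\theta(\hat R-R_W)^2\}^{1/2},$$

where $\hat R$ ranges over all measurable functions of $\mathcal D$.

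**Definition 2.1** A linear rule $W$ is *$\beta$-stable* if, for each training observation $i$, there is a linear rule $W^{(i)}$ that does not use that observation and satisfies

$$E_\theta\{W(x)-W^{(i)}(x)\}^2\le\beta^2\quad\text{for all }\theta\in\Theta.$$

Here $x\sim\Pi_1$ is independent of $\mathcal D$. The value $\beta=\infty$ imposes no restriction.

We use the following bound of Davidson and Szarek (2001, Theorem II.13). For an $m\times q$ matrix of independent standard normal variables with $q\le m$, and for $t>0$,

$$P\big[\text{all singular values lie within }\sqrt q+t\text{ of }\sqrt m\,\big]\ge1-2e^{-t^2/2}. \tag{2.1}$$

Under (A1) and (A2), it implies that every fixed $L^q$ norm of $\|S/n-\Sigma\|$ is $O(\sqrt{p/n})$.

Let $\Psi(a,\sigma)=\Phi(-a/\max\{\sigma,K^{-1/2}\})$. Put $t_i=W^{(i)}(x_{1i})$ for $i\le N_1$, and let $\bar t$ and $s^2=N_1^{-1}\sum_i(t_i-\bar t)^2$ be the mean and variance of these scores. Define

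$$\hat R_{\rm P}=\Psi\big(W(\bar x_1),\sqrt{w'Sw/n}\big),\qquad \hat R_{\rm L}=\Psi(\bar t,s).$$

The second estimator is a truncated version of the $\bar U$ method of Lachenbruch and Mickey (1968).

**Theorem 2.1** *Assume (A1) and (A2). Every linear rule satisfies $\|\hat R_{\rm P}-R_W\|_2\le C\sqrt{p/n}$. Every $\beta$-stable rule satisfies $\|\hat R_{\rm L}-R_W\|_2\le C(n^{-1/2}+\beta)$.*

**Proof.** Put $a=W(\mu_1)$ and $\sigma^2=w'\Sigma w$, so that $R_W=\Psi(a,\sigma)$. The function $\Psi$ is Lipschitz, because $\Phi'(u)$ and $u\Phi'(u)$ are bounded. The first assertion follows from

$$|W(\bar x_1)-a|\le|\bar x_1-\mu_1|,\qquad |\sqrt{w'Sw/n}-\sigma|\le\sqrt K\,\|S/n-\Sigma\|.$$

For the second, we adapt the covariance argument of Rogers and Wagner (1978). Let $w_i$ be the unit vector of $W^{(i)}$, and put $a_i=W^{(i)}(\mu_1)$ and $\varepsilon_i=x_{1i}-\mu_1$. Then $t_i=a_i+w_i'\varepsilon_i$, and stability gives

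$$\|a_i-a\|_2\le\beta,\qquad \|w_i-w\|_2\le\sqrt K\beta. \tag{2.2}$$

Let $X_i$ denote either $w_i'\varepsilon_i$ or $(w_i'\varepsilon_i)^2-w_i'\Sigma w_i$, with the same choice for all $i$. Let $E_i$ denote integration over $x_{1i}$ alone. Then $E_iX_i=0$ and $EX_i^2\le C$, so for $i\ne j$,

$$E[X_iX_j]=E[(X_i-E_jX_i)(X_j-E_iX_j)].$$

Let a star indicate that $x_{1j}$ has been replaced by an independent copy. Since $w_j^*=w_j$,

$$\|w_i-w_i^*\|_2\le\|w_i-w_j\|_2+\|w_j^*-w_i^*\|_2\le4\sqrt K\beta.$$

The unit vectors $w_i,w_i^*$ are jointly independent of $\varepsilon_i$. Hence $\|X_i-E_jX_i\|_2\le\|X_i-X_i^*\|_2\le C\beta$, and

$$\Big\|N_1^{-1}\sum_iX_i\Big\|_2\le C(n^{-1/2}+\beta). \tag{2.3}$$

Put $s_0^2=N_1^{-1}\sum_i(w_i'\varepsilon_i)^2$. By (2.2) and (2.3), both $\bar t-a$ and $s_0^2-\sigma^2$ have $L^2$ norm at most $C(n^{-1/2}+\beta)$. The inequalities

$$|s-s_0|\le\Big\{N_1^{-1}\sum_i(a_i-a)^2\Big\}^{1/2}+|\bar t-a|,\qquad |s_0-\sigma|\le\sqrt K\,|s_0^2-\sigma^2|$$

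give the same bound for $s-\sigma$. ■

The next proposition, proved in Section A.3, places RLDA on this scale.

**Proposition 2.1** *Assume (A1) and $p/n\to\gamma\in(0,1)$. For large $n$, RLDA is $Cn^{-1/2}$-stable, where $C$ may also depend on $\gamma$ and $\sup c_n$. Hence $\rho(W_\lambda)=O(n^{-1/2})$.*

For the EPMC, the worst-case rate is elementary and does not involve $p$.

**Proposition 2.2** *Under (A1), for $0\le\beta\le\infty$,*

$$\sup_{W\ \beta\text{-stable}}\ \inf_{\hat e}\ \sup_{\theta\in\Theta}\|\hat e-e_W\|_2\asymp n^{-1/2}+\min\{1,\sqrt n\beta\}.$$

**Proof.** The Efron–Stein inequality and the Lipschitz property of $\Psi$ give

$$\operatorname{Var}(R_W)\le\sum_iE(R_W-R_{W^{(i)}})^2\le CN\beta^2.$$

Thus $\hat R_{\rm L}$, which lies in $[0,1]$, attains the upper bound.

For the lower bound, take $W(x)=\mathbf e_1'x+b\,\Phi(\sqrt{N_1}\,\mathbf e_1'\bar x_1)$ with $b=c\min(1,\sqrt n\beta)$. Replacing one observation by zero changes the score by at most $Cb/\sqrt n$ in $L^2$. The rule is therefore $\beta$-stable for small $c\le1$. At $\Sigma=I$, $\mu_2=-\mathbf e_1$ and $\mu_1=t\mathbf e_1$, its EPMC is

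$$E\,\Phi\{-t-b\,\Phi(\sqrt{N_1}t+Z)\},\qquad Z\sim\mathcal N(0,1).$$

The values at $t=0$ and $t=N_1^{-1/2}$ differ by at least $c(n^{-1/2}+b)$. Testing between these two parameters is equivalent to testing $\mathcal N(0,1)$ against $\mathcal N(1,1)$, so Le Cam's two-point argument gives the result. ■

When $b=0$, this rule does not depend on the data and $R_W=e_W$. Thus

$$\rho(W)\ge cn^{-1/2}\quad\text{for some $0$-stable rule, even if }\Sigma=I\text{ is known}. \tag{2.4}$$

## 3 Lower Bounds for All Estimators

We first describe the idea. The unknown parameter consists of $k$ vectors in $\mathbb R^d$. Each is either drawn from a normal distribution or taken from a fixed list. For a suitable list size, the posterior log odds of the true list entry against the normal component have spread $\sqrt d$. They are therefore bounded with probability of order $d^{-1/2}$. If $k\asymp\sqrt d$, then with probability bounded away from zero the data leave one vector undecided between two well-separated alternatives. The rule finds that vector and points in a direction that separates them.

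To make this precise, let $d,k,M$ be positive integers and put $r=\sqrt{d/N}$. Let $P_B$ be a family of laws of $\mathcal D$, indexed by $d\times k$ matrices $B=(b_1,\dots,b_k)$. Suppose there are statistics $h_1,\dots,h_k\in\mathbb R^d$ and a nonnegative definite matrix statistic $G$ with the following properties.

(B1) $dP_B/dP_0=\exp\sum_j\ell_j(b_j)$, where $\ell_j(b)=b'h_j-b'Gb/2$. The law of $G$ does not depend on $B$. Given $G$, the $h_j$ are independent with laws $\mathcal N_d(Gb_j,G)$.

(B2) With $J=\frac12\log\det(I+G/N)$, the event

$$\mathcal G=\{NI/2\le G\le2NI,\ |J-\log M|\le2\}$$

has probability at least $1/2$.

A *dictionary* is a family of vectors $v_{jl}\in\mathbb R^d$, $j\le k$, $l\le M$, with $0<|v_{jl}|\le2r$. Put $u_{jl}=v_{jl}/|v_{jl}|$ and $F(t)=e^{-2|t-10|}$. Define the statistics

$$\begin{aligned}
T_{jl}&=\ell_j(v_{jl})-\max_{|a|\le2r}\{\ell_j(a)-N|a|^2/2\}+J-\log M,\\
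\omega_{jl}&=F(T_{jl})\Big/\sum_{j',l'}F(T_{j'l'}).
\end{aligned} \tag{3.1}$$

The following lemma is the main step. It is proved in Section A.1.

**Lemma 3.1** *There are absolute constants $c_0,c_1\in(0,1)$ and $d_0\ge5$ with the following property. Suppose that $d\ge d_0$, $k=\lfloor c_1\sqrt d\rfloor$, and (B1) and (B2) hold. Then there are a dictionary and a joint law of $(B,\tilde B,\mathcal D)$ such that*

$$\mathcal D\mid B\sim P_B,\qquad \mathcal D\mid\tilde B\sim P_{\tilde B},$$

*and the following event $\mathcal E$ has probability at least $c_0$. For some $(j,l)$,*

*(a) $\omega_{jl}\ge0.998$;*

*(b) $B$ and $\tilde B$ differ only in column $j$, and $u_{jl}'(b_j-\tilde b_j)\ge r/10$;*

*(c) $\|B\|\le2r$ and $\|\tilde B\|\le2r$.*

The lemma gives lower bounds as follows. Let $R(B)$ be a function of $B$ and $\mathcal D$. Suppose that $|R(B)-R(\tilde B)|\ge2t$ on a subevent of $\mathcal E$ of probability $\pi_0$. On that subevent, any estimator $\hat R(\mathcal D)$ is at distance at least $t$ from one of the two values. Conditioning on $B$ in one case and on $\tilde B$ in the other gives

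$$\sup_{\|B\|\le2r}P_B\big[|\hat R-R(B)|\ge t\big]\ge\pi_0/2. \tag{3.2}$$

We now place $B$ in the covariance matrix. Suppose $1+k+d\le p$. Split an observation into its first coordinate, a block $y\in\mathbb R^k$, a block $z\in\mathbb R^d$, and the remaining coordinates. Let $\mu_1=-\mu_2$ be a fixed multiple of $\mathbf e_1$, and let

$$\Sigma_B=\operatorname{diag}\left(1,\ \begin{pmatrix}I_k+B'B&B'\\ B&I_d\end{pmatrix},\ I\right). \tag{3.3}$$

Thus $y=B'z+\varepsilon$, where $z$ and $\varepsilon$ are independent standard normal vectors. Note that $\|\Sigma_B-I\|\le\|B\|+\|B\|^2$. Summing over all $N$ observations, put

$$G=\sum_i z_iz_i',\qquad h_j=\sum_i y_{ij}z_i,\qquad M=\lceil e^{E[J]}\rceil.$$

From the weights (3.1), form

$$\alpha=\sum_{j,l}\omega_{jl}\mathbf e_j\in\mathbb R^k,\qquad \psi=\sum_{j,l}\omega_{jl}u_{jl}\in\mathbb R^d,\qquad \xi=(0,\alpha',\psi',0')'\in\mathbb R^p.$$

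Then $|\alpha|\le1$ and $|\psi|\le1$. Finally, put

$$V(B)=\xi'\Sigma_B\xi=|\alpha|^2+|\psi+B\alpha|^2.$$

**Lemma 3.2** *Let $d\ge d_0$, $k=\lfloor c_1\sqrt d\rfloor$ and $r\le10^{-3}$. Then the model (3.3) satisfies (B1) and (B2), and $V(B)-V(\tilde B)\ge r/10$ on $\mathcal E$.*

**Proof.** Condition (B1) describes the normal regression of $y$ on $z$. Let $Z$ be the $N\times d$ matrix with rows $z_i'$. By (2.1) with $t=\sqrt d$, we have $NI/2\le G\le2NI$ with probability at least $1-2e^{-d/2}\ge3/4$.

The gradient of $J$ with respect to $Z$ is $Z(NI+Z'Z)^{-1}$, whose squared Frobenius norm is at most $d/(4N)$. The Gaussian Poincaré inequality gives $\operatorname{Var}(J)\le1/4$, so $P[|J-EJ|\le1]\ge3/4$. Since $0\le\log M-EJ\le1$, condition (B2) follows.

On $\mathcal E$ we have $\alpha_j\ge0.998$ and $|\psi-u_{jl}|\le0.004$. Both $|b_j-\tilde b_j|$ and $|(B+\tilde B)\alpha|$ are at most $4r$. Therefore

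$$\begin{aligned}
V(B)-V(\tilde B)&=\alpha_j(b_j-\tilde b_j)'\{2\psi+(B+\tilde B)\alpha\}\\
&\ge0.998\,(0.2r-0.032r-16r^2)\ge r/10.\qquad■
\end{aligned}$$

The rule used in the lower bound is

$$W_*(x)=(\mathbf e_1+\xi)'x/|\mathbf e_1+\xi|. \tag{3.4}$$

The next lemma, proved in Section A.2, gives its stability over the whole of $\Theta$.

**Lemma 3.3** *Assume (A1) and $r\le1$. For every dictionary, $W_*$ is $Cr$-stable. The constant does not depend on $d$, $k$ or $M$.*

We can now prove the main theorem.

**Theorem 3.1** *Under (A1), for every $0\le\beta\le\infty$,*

$$\sup_{W\ \beta\text{-stable}}\rho(W)\asymp n^{-1/2}+\min\{\beta,\sqrt{p/n}\}.$$

**Proof.** The upper bound is Theorem 2.1. For the lower bound, put

$$\beta_0=\min\{\beta,\sqrt{p/n}\},\qquad d=\lfloor\epsilon N\beta_0^2\rfloor,\qquad k=\lfloor c_1\sqrt d\rfloor,$$

where $\epsilon>0$ is a small constant depending on $K$ and $\kappa$. If $d<d_0$, then $\beta_0\le Cn^{-1/2}$ and (2.4) suffices.

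Suppose $d\ge d_0$. Then $\beta_0\sqrt{\epsilon/2}\le r\le\beta_0\sqrt\epsilon$ and $1+k+d\le3d\le6\epsilon p$. Take $\mu_1=-\mu_2=\mathbf e_1$. For small enough $\epsilon$, the model (3.3) fits in dimension $p$, we have $r\le10^{-3}$, and every $B$ with $\|B\|\le2r$ gives a point of $\Theta$. By Lemma 3.3, we can also make $W_*$ $\beta$-stable.

Use the dictionary of Lemma 3.1. The conditional error of $W_*$ is

$$R(B)=\Phi\big(-\{1+V(B)\}^{-1/2}\big).$$

For $\|B\|\le2r$ we have $0\le V(B)\le3$. On this interval, the derivative of the right side with respect to $V$ is bounded below by a positive constant. Lemma 3.2 gives $R(B)-R(\tilde B)\ge cr$ on $\mathcal E$, and (3.2) then gives $\rho(W_*)\ge c\beta_0$. Together with (2.4), this proves the theorem. ■

**Corollary 3.1** *Assume (A1) and let $n\to\infty$.*

*(i) The supremum of $\rho(W)$ over all linear rules tends to zero if and only if $p/n\to0$.*

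*(ii) Suppose $p/n\to\gamma>0$. The supremum over $\beta_n$-stable rules tends to zero if and only if $\beta_n\to0$. It is $O(n^{-1/2})$ if and only if $\beta_n=O(n^{-1/2})$.*

**Remark 3.1** For Fisher's rule, correcting the plug-in estimator restores consistency when $p/n\to\gamma\in(0,1)$. Theorem 3.1 with $\beta=\infty$ shows that there is a linear rule for which no correction improves the worst-case accuracy of the plug-in estimator by more than a constant factor.

The failure of consistency also occurs arbitrarily close to RLDA.

**Theorem 3.2** *Let $N_1=N_2$ and $p/n\to\gamma\in(0,1)$. Fix $\Delta>0$ and $0<\epsilon\le1/2$, and let $\mu_1=-\mu_2=(\Delta/2)\mathbf e_1$ be known. There is $c=c(\gamma,\Delta,\epsilon)>0$ such that, for all large $n$, some linear rule $W(x)=w'(x-\bar x)$ satisfies $|w-w_\lambda|\le\epsilon$ and*

$$\inf_{\hat R}\ \sup_{\|\Sigma-I\|\le\epsilon}P_\theta\big[|\hat R-R_W|\ge c\big]\ge c.$$

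**Proof.** Constants in this proof depend on $\gamma,\Delta,\epsilon$. Use the model (3.3) with $d=\lfloor\epsilon_1p\rfloor$ and $k=\lfloor c_1\sqrt d\rfloor$. Choose $\epsilon_1\le1/3$ so that $r\le\min(10^{-3},\epsilon/3)$. Then $r$ has a positive limit, and $\|\Sigma_B-I\|\le\epsilon$ whenever $\|B\|\le2r$.

Put $\Omega=\widehat\Sigma_\lambda^{-1}$. This matrix is independent of the sample means. By (2.1), its eigenvalues lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. We have

$$2\hat\delta'\Omega(\mu_1-\bar x)=(\bar x_2-\mu_1)'\Omega(\bar x_2-\mu_1)-(\bar x_1-\mu_1)'\Omega(\bar x_1-\mu_1).$$

Given such an $\Omega$, the right side has mean $\Delta^2\mathbf e_1'\Omega\mathbf e_1$, because $N_1=N_2$, and variance $O(n^{-1})$. Also, $|\hat\delta|$ and $|\mu_1-\bar x|$ are below a fixed constant with probability tending to one. Hence there is a constant $a\in(0,1)$ such that

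$$w_\lambda'(\mu_1-\bar x)\ge a,\qquad |\mu_1-\bar x|\le1/a \tag{3.5}$$

with $P_B$-probability tending to one, uniformly over $\|B\|\le2r$. For large $n$, the intersection of (3.5) with $\mathcal E$ has probability at least $c_0/2$.

Put $\eta=\min(\epsilon,a^2)/3$ and $\tilde w_t=w_\lambda+t\xi$ for $t\in\{-\eta,0,\eta\}$. Since $|\xi|\le\sqrt2$, each $\tilde w_t/|\tilde w_t|$ is within $\epsilon$ of $w_\lambda$. The corresponding rule has conditional error

$$R_t(B)=\Phi\big(-A_t/\sqrt{\tilde w_t'\Sigma_B\tilde w_t}\big),\qquad A_t=\tilde w_t'(\mu_1-\bar x).$$

For given data, $A_t$ does not involve $B$. On the intersection above, $A_t\in[a/2,2/a]$, and the variances under both $B$ and $\tilde B$ lie in $[1/8,9/2]$.

Let $Q(t)=\tilde w_t'(\Sigma_B-\Sigma_{\tilde B})\tilde w_t$. By Lemma 3.2, on $\mathcal E$,

$$Q(\eta)+Q(-\eta)-2Q(0)=2\eta^2\{V(B)-V(\tilde B)\}\ge\eta^2r/5.$$

So $|Q(t)|\ge\eta^2r/20$ for at least one of the three values of $t$. One nonrandom value has this property on a part of the intersection with probability at least $c_0/6$. There, $|R_t(B)-R_t(\tilde B)|$ is bounded below by a positive constant. Now apply (3.2). ■

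## 4 The Case of a Known Covariance Matrix

Let $\rho_0(W)$ be defined like $\rho(W)$, with the supremum restricted to $\Theta_0=\{\theta\in\Theta:\Sigma=I\}$. The upper bound for $\rho_0$ rests on an inequality that holds for every finitely supported prior. The identity in its proof is a form of the derivative formula for the minimum mean squared error in Gaussian noise; see Guo, Wu, Shamai and Verdú (2011).

**Lemma 4.1** *Let $\vartheta\in\mathbb R^q$, $q\ge2$, take finitely many values. Let $Y=\vartheta+Z$, where $Z\sim\mathcal N_q(0,I)$ is independent of $\vartheta$. Then $A=\operatorname{Cov}(\vartheta\mid Y)$ satisfies $E\|A\|\le2q^{3/4}$.*

**Proof.** The function $m(y)=E[\vartheta\mid Y=y]$ has Jacobian $A$. Put $L=|m(\vartheta+Z)-\vartheta|^2$. Gaussian integration by parts, conditionally on $\vartheta$, gives

$$E[(|Z|^2-q)L]=E[Z'\nabla_ZL]=2E[Z'A(m-\vartheta)]=2E\operatorname{tr}A^2.$$

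For the last equality, write $Z=(Y-m)+(m-\vartheta)$ and condition on $Y$.

Since $m-\vartheta=Z-E[Z\mid Y]$, we have $\|L\|_2\le4\|Z\|_4^2=4\sqrt{q(q+2)}$. The Cauchy–Schwarz inequality now gives

$$E\operatorname{tr}A^2\le2\sqrt{2q}\sqrt{q(q+2)}\le4q^{3/2}.$$

The result follows from $\|A\|^2\le\operatorname{tr}A^2$. ■

**Theorem 4.1** *Under (A1), with the supremum taken over all linear rules,*

$$c\,\frac{p^{1/3}}{\sqrt n}\le\sup_W\rho_0(W)\le\frac{p^{3/8}}{\sqrt{N_1}}.$$

**Proof.** Fix $W$ and a finitely supported prior on $\Theta_0$. Apply Lemma 4.1 with $q=2p$ to $\vartheta=(\sqrt{N_1}\mu_1,\sqrt{N_2}\mu_2)$ and the sufficient statistic $Y=(\sqrt{N_1}\bar x_1,\sqrt{N_2}\bar x_2)$. Given $\mathcal D$, the error $R_W$ is a $(2\pi)^{-1/2}$-Lipschitz function of $w'\mu_1$. The Bayes risk is therefore

$$E\operatorname{Var}(R_W\mid\mathcal D)\le\frac{E\|A\|}{2\pi N_1}\le\frac{p^{3/4}}{N_1}.$$

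We pass from Bayes risk to minimax risk by the theorem of Fan (1953). It permits the interchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second.

Fix $\theta_0\in\Theta_0$. The $[0,1]$-valued estimators form a convex, weakly compact subset of $L^2(P_{\theta_0})$. Each risk is convex on this set. It is norm continuous there because $P_\theta\ll P_{\theta_0}$ and the loss is bounded, so it is weakly lower semicontinuous. The average risk is linear in the prior. Fan's theorem thus gives the upper bound.

For the lower bound, put $d=\lfloor\epsilon p^{2/3}\rfloor$ and $k=\lfloor c_1\sqrt d\rfloor$, where $\epsilon$ is a small constant. If $d<d_0$, then $p$ is bounded and (2.4) suffices. Otherwise let

$$\mu_1=(1,b_1',\dots,b_k',0')',\qquad \mu_2=(-1,b_1',\dots,b_k',0')'.$$

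For small $\epsilon$ we have $1+kd\le p$, and $|\mu_g|^2\le1+4kd/N\le K^2$ whenever $\|B\|\le2r$. Let $h_j$ be the sum of the $j$th blocks of all $N$ observations. Then (B1) and (B2) hold with $G=NI$ and $M=\lceil2^{d/2}\rceil$.

Use the dictionary of Lemma 3.1, and put

$$\psi_j=\sum_l\omega_{jl}u_{jl},\qquad \tilde w=(1,\psi_1',\dots,\psi_k',0')',\qquad W(x)=\tilde w'x/|\tilde w|.$$

Here $1\le|\tilde w|\le\sqrt2$. On $\mathcal E$, the values of $\tilde w'\mu_1$ under $B$ and $\tilde B$ lie in $[1-2r,1+2r]$, with $r\le1$. They differ by

$$\psi_j'(b_j-\tilde b_j)\ge r/10-0.016r\ge r/20.$$

By (3.2), $\rho_0(W)\ge cr$, and $r\asymp p^{1/3}/\sqrt n$. ■

The difference between the two lower bounds has a simple source. A mean vector needs about $d^{3/2}$ coordinates to hold the matrix $B$. A covariance matrix can hold it in about $d$ coordinates.

## 5 Concluding Remarks

Under (A1) and (A2), Theorem 3.1 settles questions (I) and (II) up to constant factors. When $p/n\to\gamma\in(0,1)$, the root-$n$ accuracy available for RLDA extends to the conditional error of every rule with the same order of stability. For less stable classes, the worst-case error grows in proportion to $\beta$ until it reaches constant order. Knowing the means does not restore consistency, whereas knowing that $\Sigma=I$ restores it for every linear rule.

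These are worst-case statements over rules. The rules in the lower bounds use dictionaries of size exponential in $d$, and the constants have not been optimized. We do not know whether a rule computable in polynomial time can be equally hard to assess. For a known covariance matrix, we have not determined the exact exponent of $p$ between $1/3$ and $3/8$.

## A Appendix

### A.1 Proof of Lemma 3.1

All constants in this subsection are absolute. Put

$$\nu=\mathcal N_d(0,I/N),\qquad H=G+NI,\qquad m_j=H^{-1}h_j,$$

and define

$$\iota_j(b)=\ell_j(b)-\tfrac12h_j'H^{-1}h_j+J.$$

Completing the square shows that

$$e^{\iota_j(b)}\,\nu(db)=\mathcal N_d(m_j,H^{-1})(db). \tag{A.1}$$

This is the posterior law of $b_j$ under the prior $\nu$.

Draw all the $v_{jl}$ independently from $\nu$, and denote the array by $\mathcal V$. The restriction on their lengths is imposed in step [4]. Independently draw labels $L_1,\dots,L_k$ with $P[L_j=0]=1/2$ and $P[L_j=l]=1/(2M)$ for $1\le l\le M$. If $L_j\ge1$, put $b_j=v_{jL_j}$. Otherwise draw $b_j$ afresh from $\nu$. Then draw $\mathcal D$ from $P_B$.

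The same joint law can be generated in another order. First draw the $b_j$ independently from $\nu$, and draw the data. Next draw independent labels, and set $v_{jL_j}=b_j$ when $L_j\ge1$. Finally, draw all remaining entries independently from $\nu$. In particular, the blocks $(b_j,h_j,L_j,v_{j1},\dots,v_{jM})$ are independent given $G$.

Put $t_{jl}=\iota_j(v_{jl})-\log M$. The unconstrained maximizer in (3.1) is $m_j$, so

$$T_{jl}=t_{jl}\quad\text{whenever }|m_j|\le2r. \tag{A.2}$$

By (B1) and (A.1), given $(\mathcal D,\mathcal V)$ the columns of $B$ are independent, with laws

$$\frac{\mathcal N_d(m_j,H^{-1})+\sum_le^{t_{jl}}\delta_{v_{jl}}}{1+\sum_le^{t_{jl}}}, \tag{A.3}$$

where $\delta_v$ is the point mass at $v$.

**[1] Distribution of the log odds.** Condition on a value of $G$ for which $\mathcal G$ holds, and let $Ns_1,\dots,Ns_d$ be its eigenvalues. In its eigenbasis, the coordinates of $b_j$ and $h_j$ are $X_a/\sqrt N$ and $\sqrt N(s_aX_a+\sqrt{s_a}Y_a)$, where all $X_a,Y_a$ are independent standard normal variables. Hence

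$$\iota_j(b_j)-J=\sum_{a=1}^d\frac{s_aX_a^2+2\sqrt{s_a}X_aY_a-s_aY_a^2}{2(1+s_a)}.$$

The $a$th quadratic form has eigenvalues $\pm\tau_a/2$, where $\tau_a^2=s_a/(1+s_a)\in[1/3,2/3]$. After a rotation it becomes $\tau_a\tilde X_a\tilde Y_a$, with independent standard normal $\tilde X_a,\tilde Y_a$.

Given the $\tilde X_a$, the variable $\iota_j(b_j)-\log M$ is therefore normal. Its mean $J-\log M$ lies in $[-2,2]$, and its variance is $\sigma^2=\sum_a\tau_a^2\tilde X_a^2$. We have $E\sigma^{-1}\le\sqrt{3/(d-2)}$, and $P[d/6\le\sigma^2\le d]\ge1/2$ for large $d$. The density $f$ of $\iota_j(b_j)-\log M$, given $G$, thus satisfies

$$\sup_tf(t)\le Cd^{-1/2},\qquad \inf_{9\le t\le11}f(t)\ge cd^{-1/2}. \tag{A.4}$$

**[2] Isolation of one entry.** Keep $G$ fixed as above. If $v\sim\nu$ is independent of $(b_j,h_j)$, then (A.1) gives

$$E\,F(\iota_j(v)-\log M)=E\big[e^{-\iota_j(b_j)}F(\iota_j(b_j)-\log M)\big]=\frac1M\int e^{-t}F(t)f(t)\,dt.$$

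Block $j$ has at most $M$ such independent entries and at most one entry equal to $b_j$. By (A.4),

$$E\sum_lF(t_{jl})\le\int(1+e^{-t})F(t)f(t)\,dt\le C_1d^{-1/2} \tag{A.5}$$

for an absolute constant $C_1\ge1$. Set $c_1=e^{-10}/(2C_1)$.

Let $\mathcal A_j$ be the event that all four of the following hold:

$$L_j\ge1,\qquad 9\le t_{jL_j}\le11,\qquad \sum_{l\ne L_j}e^{t_{jl}}\le2,\qquad \sum_{j'\ne j}\sum_lF(t_{j'l})\le e^{-10}.$$

The first two conditions together have probability at least $cd^{-1/2}$, by (A.4). Given $(b_j,h_j,L_j)$, the sum in the third has expectation at most one, by (A.1). So the third has conditional probability at least $1/2$. The fourth is independent of block $j$, and has probability at least $1/2$ by (A.5) and $k\le c_1\sqrt d$. Hence $P[\mathcal A_j\mid G]\ge cd^{-1/2}$ on $\mathcal G$.

On $\mathcal A_j$ we have $F(t_{jL_j})\ge e^{-2}$. Since $F(t)\le e^{t-10}$, all the other values $F(t_{j'l})$ sum to at most $3e^{-10}$. The entry $(j,L_j)$ therefore carries a fraction at least $1-3e^{-8}>0.998$ of the total. In particular, the events $\mathcal A_j$ are disjoint. For large $d$ we have $k\ge c_1\sqrt d/2$, so (B2) gives

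$$P\Big[\mathcal G\cap\bigcup_j\mathcal A_j\Big]\ge c_2>0. \tag{A.6}$$

**[3] Construction of $\tilde B$.** Let $\hat\jmath$ be the first block that contains a largest value of $F(t_{jl})$. It is a function of $(\mathcal D,\mathcal V)$. Obtain $\tilde B$ from $B$ by replacing column $\hat\jmath$ with a new draw from (A.3), independent of $B$ and the labels given $(\mathcal D,\mathcal V)$.

The posterior law is a product, so $\tilde B$ and $B$ have the same conditional law given $(\mathcal D,\mathcal V)$. Thus $(\tilde B,\mathcal D)$ and $(B,\mathcal D)$ have the same law for each fixed $\mathcal V$.

To realize the new draw, first generate $b_j^\circ\sim\mathcal N_d(m_j,H^{-1})$ for every $j$, independently of everything else given $\mathcal D$. Use $b_{\hat\jmath}^\circ$ with probability $(1+\sum_le^{t_{\hat\jmath l}})^{-1}$. Otherwise use an atom chosen according to (A.3). On $\mathcal A_j$ we have $\hat\jmath=j$, and the probability of using $b_j^\circ$ is at least $(3+e^{11})^{-1}$. By (A.6),

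$$P\Big[\mathcal G\cap\bigcup_j\big(\mathcal A_j\cap\{\tilde b_j=b_j^\circ\}\big)\Big]\ge\frac{c_2}{3+e^{11}}=:2c_0. \tag{A.7}$$

**[4] Exceptional events.** Each of the following events has probability tending to zero as $d\to\infty$, uniformly over the models satisfying (B1) and (B2).

(i) *Either $\|B\|$ or $\|\tilde B\|$ exceeds $2r$.* Each of $\sqrt NB$ and $\sqrt N\tilde B$ is marginally a standard normal $d\times k$ matrix. By (2.1), the probability is at most $4\exp\{-(\sqrt d-\sqrt k)^2/2\}$.

(ii) *Some $|m_j|$ or $|v_{jl}|$ exceeds $2r$.* Given $G$, the vector $m_j$ is centered normal with covariance $I/N-H^{-1}\le I/N$. Chernoff's bound gives $P[\chi_d^2>4d]\le(4e^{-3})^{d/2}$. Condition (B2) implies $M\le e^23^{d/2}$. The probability is therefore at most $2e^2k(12e^{-3})^{d/2}$, and $12e^{-3}<1$.

(iii) *$\mathcal G$ holds and $b_j'(b_j-b_j^\circ)<r^2/5$ for some $j$.* Given $\mathcal D$ alone, $b_j$ and $b_j^\circ$ are independent with law (A.1). Hence, on $\mathcal G$,

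$$E[b_j'(b_j-b_j^\circ)\mid G]=\operatorname{tr}H^{-1}\ge r^2/3.$$

Given $G$, this inner product is a sum of $d$ independent terms in the eigenbasis of $G$. Each has second moment at most $C/N^2$, because each coordinate of $b_j$ and of $b_j^\circ$ is $\mathcal N(0,1/N)$. Chebyshev's inequality and a union bound give probability at most $Ck/d\le Cd^{-1/2}$.

Choose $d_0$ so that the preceding estimates hold for $d\ge d_0$ and these three probabilities sum to at most $c_0$. Remove the three events from the event in (A.7). What remains has probability at least $c_0$.

On the remaining event, (a) holds with $l=L_j$ by (A.2) and step [2], and (c) holds by (i). Part (b) follows from

$$u_{jl}'(b_j-\tilde b_j)=\frac{b_j'(b_j-b_j^\circ)}{|b_j|}\ge\frac{r^2/5}{2r}=\frac r{10}.$$

By Fubini's theorem, there is a value of $\mathcal V$, with nonzero entries, given which the remaining event has probability at least $c_0$. By (ii), its entries have length at most $2r$, so it is a dictionary. Conditioning on this value gives the required joint law. ■

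### A.2 Proof of Lemma 3.3

Fix $\theta\in\Theta$ and an observation $x_{gi}$, with blocks $y$ and $z$. A superscript $(i)$ means that its contribution is omitted from $G$ and the $h_j$. The numbers $N,M,r$ and the dictionary stay fixed. This defines a rule $W_*^{(i)}$.

**[1] Reduction to the statistics $T_{jl}$.** Let $\omega$ and $\tilde\omega$ be positive probability vectors with $\log(\omega_a/\tilde\omega_a)=D_a-D_0$, where $D_0$ does not depend on $a$. Nonnegativity of the two Kullback–Leibler divergences gives

$$\sum_a\tilde\omega_aD_a\le D_0\le\sum_a\omega_aD_a.$$

Also $|\omega_a-\tilde\omega_a|\le\frac12(\omega_a+\tilde\omega_a)|D_a-D_0|$, because the logarithmic mean is at most the arithmetic mean. Hence

$$\sum_a|\omega_a-\tilde\omega_a|\le\frac32\sum_a(\omega_a+\tilde\omega_a)|D_a|.$$

Since $\log F$ is $2$-Lipschitz, it follows that

$$\sum_{j,l}|\omega_{jl}-\omega_{jl}^{(i)}|\le3\sum_{j,l}(\omega_{jl}+\omega_{jl}^{(i)})\,|T_{jl}-T_{jl}^{(i)}|. \tag{A.8}$$

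**[2] A bound for given data.** Put $f_j(a)=y_ja'z-(a'z)^2/2$, which equals $\ell_j(a)-\ell_j^{(i)}(a)$. Let $a_j$ and $a_j^{(i)}$ be the constrained maximizers in (3.1) with and without the observation. The difference between the two maxima lies between $f_j(a_j^{(i)})$ and $f_j(a_j)$. The matrix determinant lemma gives $0\le J-J^{(i)}\le|z|^2/(2N)$. Therefore

$$|T_{jl}-T_{jl}^{(i)}|\le|f_j(v_{jl})|+|f_j(a_j)|+|f_j(a_j^{(i)})|+\frac{|z|^2}{2N}. \tag{A.9}$$

Both objective functions have Hessian at most $-NI$. Adding their first-order optimality inequalities on the ball gives $N|a_j-a_j^{(i)}|\le|\nabla f_j(a^*)|$, where $a^*$ may be taken to be either maximizer. Thus

$$|z'(a_j-a_j^{(i)})|\le|y_j-z'a^*|\,\frac{|z|^2}N. \tag{A.10}$$

**[3] Two conditionings.** Let $\mathcal F_0$ be generated by all observations other than $x_{gi}$, and let $\mathcal F_1$ be generated by $(S,\bar x_1,\bar x_2)$. Then $\omega^{(i)}$ and the $a_j^{(i)}$ are $\mathcal F_0$-measurable, while $\omega$ and the $a_j$ are $\mathcal F_1$-measurable.

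For either choice $\mathcal F$, there is an $\mathcal F$-measurable $\Lambda\ge1$ with $E\Lambda^{12}\le C$ such that

$$\{E[|v'x_{gi}|^{16}\mid\mathcal F]\}^{1/16}\le\Lambda|v| \tag{A.11}$$

for every $\mathcal F$-measurable vector $v$. For $\mathcal F_0$, a constant $\Lambda$ works, by independence and (A2).

For $\mathcal F_1$, use the rotation invariance of the residuals in their $n$-dimensional space. Conditionally, $v'(x_{gi}-\bar x_g)$ has the law of

$$\{(1-N_g^{-1})v'Sv\}^{1/2}U_1,$$

where $U$ is uniform on the unit sphere of $\mathbb R^n$. Since $\|U_1\|_{16}\le C/\sqrt n$, we can take $\Lambda=C(1+|\bar x_g|+\|S/n\|^{1/2})$. Its moments are bounded by (A1), (A2) and (2.1).

In this paragraph, all norms are conditional on $\mathcal F$, and $a^*$ is the $\mathcal F$-measurable maximizer. From (A.11) and $r\le1$,

$$\big\||z|^2\big\|_8\le d\Lambda^2,\qquad \|y_j-z'a^*\|_8\le3\Lambda.$$

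By (A.10) and Hölder's inequality, $\|z'(a_j-a_j^{(i)})\|_4\le3r^2\Lambda^3$. Hence $\|z'a\|_4\le5r\Lambda^3$ for each $a\in\{v_{jl},a_j,a_j^{(i)}\}$. Substitution in (A.9) gives

$$\|T_{jl}-T_{jl}^{(i)}\|_2\le Cr\Lambda^6\quad\text{for all }j,l.$$

Now apply Minkowski's inequality to (A.8). Condition on $\mathcal F_1$ for the terms weighted by $\omega$, and on $\mathcal F_0$ for those weighted by $\omega^{(i)}$. Each set of weights sums to one, so unconditionally

$$\Big\|\sum_{j,l}|\omega_{jl}-\omega_{jl}^{(i)}|\Big\|_2\le Cr.$$

It follows that $\|\xi-\xi^{(i)}\|_2\le Cr$. The map $v\mapsto v/|v|$ is $1$-Lipschitz on $\{|v|\ge1\}$, so the unit vectors of $W_*$ and $W_*^{(i)}$ satisfy the same bound. Finally, a new observation from $\Pi_1$ satisfies $E(v'x)^2\le(K+K^2)|v|^2$ for every fixed $v$. This proves the lemma. ■

### A.3 Proof of Proposition 2.1

We use Proposition A.3 of Halko, Martinsson and Tropp (2011) in the following form. The smallest singular value $s_{\min}$ of an $m\times p$ standard normal matrix, with $m\ge p\ge2$, satisfies

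$$P[s_{\min}\le t\sqrt m]\le\Big(\frac{emt}{m-p+1}\Big)^{m-p+1},\qquad t>0. \tag{A.12}$$

Write $X=O_L(b_n)$ if $\|X\|_q=O(b_n)$ for each fixed $q$, uniformly over $\Theta$.

Define $W_\lambda^{(i)}$ by deleting $x_{gi}$ from the sample mean and from $S$, keeping $n$ and $c_n$ in (1.2). By (2.1) and (A.12), the operator norms of $\widehat\Sigma_\lambda$, $\widehat\Sigma_\lambda^{(i)}$ and their inverses are $O_L(1)$. The lengths of the full and deleted sample means are also $O_L(1)$.

The covariance matrix of $\hat\delta$ is at least $I/(Kn)$. By Anderson's inequality, $P[|\hat\delta|\le t]\le P[\chi_p^2\le Knt^2]$. Since $p/n\to\gamma>0$, this gives $|\hat\delta|^{-1}=O_L(1)$. Put $v=\widehat\Sigma_\lambda^{-1}\hat\delta$, and let $v^{(i)}$ be its deleted version. Then $|v|^{-1}$ and $|v^{(i)}|$ are $O_L(1)$.

Let $\zeta=x_{gi}-\bar x_g^{(i)}$. The updating formulas are

$$\hat\delta-\hat\delta^{(i)}=\pm\frac\zeta{N_g},\qquad \widehat\Sigma_\lambda-\widehat\Sigma_\lambda^{(i)}=\frac{1-N_g^{-1}}n\Big(\zeta\zeta'+\frac{c_n|\zeta|^2}{np}I\Big).$$

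We have $|\zeta|=O_L(\sqrt n)$. Since $x_{gi}$ is independent of $v^{(i)}$, we also have $\zeta'v^{(i)}=O_L(1)$. Consequently,

$$v-v^{(i)}=\widehat\Sigma_\lambda^{-1}\big\{\hat\delta-\hat\delta^{(i)}-(\widehat\Sigma_\lambda-\widehat\Sigma_\lambda^{(i)})v^{(i)}\big\}=O_L(n^{-1/2}).$$

Thus $|w_\lambda-w_\lambda^{(i)}|\le2|v-v^{(i)}|/|v|=O_L(n^{-1/2})$. For a new observation $x$ from $\Pi_1$,

$$W_\lambda(x)-W_\lambda^{(i)}(x)=(w_\lambda-w_\lambda^{(i)})'(x-\bar x)-\frac{\zeta'w_\lambda^{(i)}}{2N_g}.$$

Both terms are $O_L(n^{-1/2})$, because $x$ is independent of the data and $|\mu_1-\bar x|=O_L(1)$. This proves the stability bound, and the bound on $\rho(W_\lambda)$ follows from Theorem 2.1. ■
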